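# EXACT SAMPLING OF THE NON-DOMINATED SET IN MONOTONIC MONTE CARLO SETTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential Monte Carlo methods for a monotonic computer model on $[0,1]^d$, $d\ge2$, draw each new input uniformly in the non-dominated set, where the earlier runs leave the sign of the model undecided. This article proves that the first $n$ points of this design can be simulated exactly in expected time polynomial in both $n$ and $d$, time being counted in operations on real numbers. The bound is the same for all monotonic models. It involves neither the failure probability nor the regularity of the limit state surface, and the model is called only at the $n$ design points. The degree of the polynomial is an absolute constant, which is large and has not been optimized. The proof combines two results. First, in fixed dimension, the non-dominated set of any design of $n$ points, if its volume $V$ is positive, is covered by $n^2$ boxes of total volume $V$, both up to powers of $\log(n/V)$. Second, under sequential uniform sampling, $\log(1/V)$ is at most of order $d\,n^{1/d}$ in probability, whatever the model. For arbitrary designs, a sampler polynomial in $n$, $d$ and $\log(1/V)$ would solve the clique problem in randomized polynomial time. As an application, the two bounds on the failure probability given by the sequential design, and their difference, can be approximated to any relative accuracy with high probability in expected polynomial time.

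*Keywords:* computer model; monotonicity; structural reliability; non-dominated set; exact simulation; Pareto records; hypervolume

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60D05; 68Q25; 68W20

## 1. Introduction

Many reliability studies come down to the probability $p$ that a costly computer model $g$ takes a nonpositive value at a random input. When $g$ is increasing in each variable, one run reveals its sign on a whole orthant. A design of $n$ runs therefore gives deterministic bounds $p_n^-\le p\le p_n^+$ [21, 4]. Their difference is the volume $V_n$ of the *non-dominated set*, which is what remains of the cube once the $n$ orthants are removed. Only runs in this set improve the bounds. The reference strategy draws each new point uniformly in it, and the likelihood estimator of [4] relies on this uniformity.

Bousquet, Klein and Moutoussamy [6] studied the convergence of this strategy. They showed that drawing the next point by rejection becomes prohibitive, and they listed fast sampling of the non-dominated set among the problems left open. The recent review [5] identifies this step as basic to the whole approach and carries it out approximately, by a Markov chain.

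The exact methods that we know are of two kinds. Rejection from the cube needs $1/V_n$ trials on average, hence at least $1/p$ trials once the bounds are within $p$ of each other. The refinement of [6] removes one orthant beforehand, but its cost can still grow faster than any power of $n$ (Remark 2). Geometric methods avoid the factor $1/V_n$, but their worst-case cost is a power of $n$ whose exponent grows linearly with $d$. Box decompositions [19] go through the corners of the set, of which there may be of order $n^{\lfloor d/2\rfloor}$ [17]. Chan's algorithm for the volume of a union of orthants [9] takes time $n^{d/3}$ up to logarithms. For a model of constant sign, the design is the sequence of multivariate Pareto records. Fill and Naiman [12] simulate this case by maintaining the corners, whose expected number they analyse in fixed dimension. Finally, the volume of the complement of a union of orthants is NP-hard to approximate when $d$ is part of the input [7].

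We prove that the sequential design can nevertheless be simulated exactly, in expected time polynomial in $n$ and $d$, for every monotonic model (Theorem 4). The first ingredient concerns arbitrary designs. The failure orthants never meet the safe ones, and this forces the non-dominated set into a nearly quadratic number of boxes of small total volume, in any fixed dimension (Theorem 1). An exact sampler follows, whose cost is $n^2$ times the $(2d+2)$-th power of a logarithmic factor (Theorem 2). Under a standard complexity hypothesis, an exponent linear in $d$ cannot be avoided for arbitrary designs (Proposition 1). The second ingredient is a lower bound on $V_n$ under sequential sampling, valid for all models (Theorem 3). It shows that this power of a logarithm has polynomial expectation along the design. In spirit, Theorems 1 and 3 are monotonic counterparts of the economic cap covering and of the lower bound on the wet part of a convex body, due to Bárány and Larman [2].

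Section 2 sets the notation and the model of computation. The covering theorem is the subject of Section 3. Section 4 contains the sampler and its analysis, and Section 5 applies them to the computation of the bounds. Limitations are discussed in Section 6. All proofs are gathered in Section 7.

## 2. Framework

Throughout, $d\ge2$, the input is uniform on $[0,1]^d$, and $\mu$ is the Lebesgue measure. We write $\mathbf x\preceq\mathbf y$ when $x_i\le y_i$ for all $i$. The letters $C$ and $c$ denote positive absolute constants, which may change from one occurrence to the next. They never depend on $d$, $n$ or $g$.

**Assumption 1.** *The function $g:[0,1]^d\to\mathbb R$ is globally increasing: $\mathbf x\preceq\mathbf y$ implies $g(\mathbf x)\le g(\mathbf y)$.*

This is the only assumption on $g$. Put $\mathbb U^-=\{g\le0\}$, $\mathbb U^+=\{g>0\}$ and $p=\mu(\mathbb U^-)$.

**Definition 1.** A *design* consists of a finite set $\Xi^-\subset\mathbb U^-$ of failure points and a finite set $\Xi^+\subset\mathbb U^+$ of safe points. Its *non-dominated set* is the open set
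$$U=\{\mathbf x\in(0,1)^d:\ \mathbf x\not\preceq\mathbf a\text{ for all }\mathbf a\in\Xi^-,\quad \mathbf b\not\preceq\mathbf x\text{ for all }\mathbf b\in\Xi^+\}.$$

The *orthant* of a failure point $\mathbf a$ is $\{\mathbf x\in[0,1]^d:\mathbf x\preceq\mathbf a\}$, and that of a safe point $\mathbf b$ is $\{\mathbf x\in[0,1]^d:\mathbf b\preceq\mathbf x\}$. Let $p^-$ be the volume of the union of the failure orthants, and $1-p^+$ that of the union of the safe orthants. By Assumption 1,
$$\mathbf b\not\preceq\mathbf a\qquad\text{for all }\mathbf a\in\Xi^-,\ \mathbf b\in\Xi^+.\tag{1}$$
Moreover $p^-\le p\le p^+$ and $V:=\mu(U)=p^+-p^-$. For a design $\mathbf X_1,\dots,\mathbf X_n$, these objects are denoted by $\mathbb U_n$, $p_n^\pm$ and $V_n$.

**Definition 2.** A design of $n_0$ points with $V_{n_0}>0$ is *continued uniformly* if, for each $m\ge n_0$, the point $\mathbf X_{m+1}$ is uniform on $\mathbb U_m$ conditionally on $\mathbf X_1,\dots,\mathbf X_m$. The case $n_0=0$ is the *sequential uniform design*.

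This is well defined. Indeed $\mathbb U_m$ is open, so $\mathbb U_{m+1}$ contains points slightly above or slightly below $\mathbf X_{m+1}$, and $V_{m+1}>0$.

The *cost* of an algorithm is its number of elementary operations. These are the four arithmetic operations and comparisons on real numbers, memory accesses, draws of a uniform or exponential random variable, and calls to $g$. Only the sign of $g$ is used.

## 3. Covering the non-dominated set

In this section a design of at most $n$ points is fixed, with $n\ge1$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis, let $\mathbf 1=(1,\dots,1)$, and put
$$Z=\Xi^-\cup\Xi^+\cup\{\mathbf e_i,\ \mathbf 1-\mathbf e_i:\ 1\le i\le d\},\qquad N=n+2d,\qquad M=2\cdot4^dN^2.$$
The added points stand for the faces of the cube, and $|Z|\le N$.

### 3.1. Anchored boxes

A *box* is a product of intervals $Q=Q_1\times\dots\times Q_d$, called its sides.

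**Definition 3.** A box $Q$ is *anchored* if, for all weights $w_1,\dots,w_d\ge0$, there exists $\mathbf z\in Z$ such that
$$\sum_{i:\ z_i\in Q_i}w_i\ \ge\ \frac12\sum_{i=1}^dw_i.$$

Thus a single point of $Z$ locates half of the sides of $Q$, however they are weighted. A box which contains an anchored box is itself anchored.

For $\mathbf x\in U$, the line through $\mathbf x$ in direction $\mathbf e_i$ meets $U$ along a chord, on which the $i$-th coordinate ranges over an interval $(l_i(\mathbf x),u_i(\mathbf x))$. The next lemma is the only point of this section where (1) is used.

**Lemma 1.** *For every $\mathbf x\in U$, the box $\prod_i[l_i(\mathbf x),u_i(\mathbf x)]$ is anchored.*

Its proof is akin to the classical observation that the terms of two dual monotone Boolean formulas intersect pairwise (see [14]).

Fix a *shift* $\mathbf s\in(0,1)^d$. The *dyadic intervals of depth $j$* in coordinate $i$ are the $2^j$ half-open intervals obtained by halving the root $[s_i-1,s_i+1)$ $j$ times. A *dyadic box of shape* $\mathbf j\in\mathbb N^d$ has an $i$-th side of depth $j_i$ for each $i$. Its *level* is $|\mathbf j|=\sum_i j_i$ and its volume is $2^{d-|\mathbf j|}$.

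**Lemma 2.** *From a list of at most $2M$ distinct dyadic boxes of one shape, of level at most $k$, one can extract at most $M$ boxes which include all the anchored boxes of the list. The cost is at most $C(Nk+d2^dM\log M)$.*

This is a constructive variant of Shearer's entropy inequality [11], as used to bound the size of relational joins [1]. Alternating binary refinement and pruning, as is done next, also comes from join algorithms (see [8]).

### 3.2. The covering theorem

Draw $\mathbf s$ uniformly in $(0,1)^d$ and fix an integer $k\ge0$. There are $B_k=\binom{k+d}{d}$ shapes of level at most $k$. For each of them a list $\mathcal L_{\mathbf j}$ is built, by increasing level. The list $\mathcal L_{\mathbf 0}$ contains the product of the roots. For $\mathbf j\ne\mathbf 0$, take the first $i$ with $j_i>0$, halve each box of $\mathcal L_{\mathbf j-\mathbf e_i}$ in coordinate $i$, and apply Lemma 2. Finally put
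$$\mathcal C_k=\bigcup_{|\mathbf j|<k}\{Q\in\mathcal L_{\mathbf j}:\ \text{the centre of }Q\text{ lies in }U\}\ \cup\ \bigcup_{|\mathbf j|=k}\mathcal L_{\mathbf j},\qquad T_k=\sum_{Q\in\mathcal C_k}\mu(Q).$$

**Theorem 1.** *For every design of at most $n$ points and every $k\ge0$:*

**(1)** *almost surely $\mathcal C_k$ covers $U$, and it has at most $MB_k$ boxes;*

**(2)** $\mathbb E[T_k]\le2^dB_k\max(V,\,M2^{-k})$;

**(3)** *$\mathcal C_k$ is built at cost at most $C^dn^2\lambda_k^{2d+1}$, where $\lambda_k=1+(k+\log n)/d$.*

*In particular, if $V>0$ and $L=1+d^{-1}\log(n/V)$, then $U$ is covered by at most $(CL)^dn^2$ boxes of total volume at most $(CL)^dV$.*

**Remark 1.** The family $\mathcal C_k$ covers $U$ for every $k$. A poor choice of $k$ makes the cover too large but never incomplete. This is why exact sampling is possible although $V$ is unknown.

## 4. Sequential sampling

### 4.1. Exact sampling from an arbitrary design

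Let $\mathcal C$ be a family of boxes, of total volume $T$, which covers $U$. A *trial* is the following step, due to Karp and Luby (see [18]) and also used in [12]. Choose $Q\in\mathcal C$ with probability $\mu(Q)/T$ and draw $\mathbf x$ uniformly in $Q$. Reject $\mathbf x$ if it is not in $U$. Otherwise accept it with probability $1/\#\{Q'\in\mathcal C:\mathbf x\in Q'\}$.

**Algorithm 1** (continuation of a design up to $n$ points). For $k=0,1,2,\dots$, perform the following *round*.

1. Draw a new shift and build $\mathcal C_k$ for the current design.
2. Make $128\cdot2^dB_k\,n$ trials with $\mathcal C_k$, testing membership in the current non-dominated set. Evaluate $g$ at each accepted point and add this point to the design. Stop as soon as the design has $n$ points.

**Theorem 2.** *Under Assumption 1, start Algorithm 1 from any design of $n_0<n$ points with $V_{n_0}>0$. It stops almost surely, and its output has exactly the law of the uniform continuation. Its expected cost is at most*
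$$C^d\,n^2\ \mathbb E\left[\Big(1+\frac1d\log\frac{n}{V_{n-1}}\Big)^{2d+2}\right].\tag{2}$$

When $n_0=n-1$, the volume $V_{n-1}$ is not random. In fixed dimension, one exact uniform draw from any non-dominated set of volume $V>0$ therefore has expected cost $O(n^2\log^{2d+2}(2n/V))$.

### 4.2. A lower bound for arbitrary designs

The exponent of order $d$ in (2) reflects a real obstacle. The following reduction adapts the one given by Giannopoulos, Knauer, Wahlström and Werner [15] for the largest empty box with a corner at the origin.

**Proposition 1.** *Given a graph on $m$ vertices and an integer $2\le r\le m$, one can build in polynomial time a design of $n\le r^2m^2$ safe points with rational coordinates, in dimension $d=2r$, with the following properties. Its non-dominated volume satisfies $\log(1/V)\le Cr^2m\log m$. If the graph has a clique of size $r$, then such a clique can be read from a uniform point of $U$ with probability at least $4/5$.*

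A sampler for arbitrary designs with expected cost polynomial in $n$, $d$ and $\log(1/V)$ would thus find cliques in randomized polynomial time. One with expected cost $f(d)\,(n+\log(1/V))^{o(d)}$ would find them in randomized time $f(2r)\,m^{o(r)}$. On a probabilistic Turing machine, the first conclusion implies NP = RP. The second contradicts the randomized exponential time hypothesis, by the reduction of [10].

### 4.3. How fast the non-dominated set can shrink

For $d=1$, the expected volume $\mathbb E[V_n]$ decreases exponentially under sequential sampling [6]. The next result shows that $V_n$ does not decrease at this speed for any model when $d\ge2$.

**Theorem 3.** *Under Assumption 1, the sequential uniform design satisfies, for all integers $n\ge1$ and $r\ge2$,*
$$\mathbb P\Big(V_n<\exp\big(-900\,r\,d\,n^{1/d}\big)\Big)\le e^{-rd}.$$

**Remark 2.** The order $d\,n^{1/d}$ cannot be improved. Take $g>0$ everywhere, which is the test case of [6, Section 4.2] up to symmetry, and fix $d$. Fill and Naiman [13] proved that, almost surely, $-\sum_i\log x_i\sim(d!\,n)^{1/d}$ uniformly on the frontier between $\mathbb U_n$ and the dominated set. Hence $\log(1/V_n)\sim(d!\,n)^{1/d}\ge(d/e)\,n^{1/d}$. In this example, the complement of the orthant of a design point $\mathbf b$ has volume at least $\max_ib_i\ge(\prod_ib_i)^{1/d}$. Rejection from such a complement therefore needs at least $\exp\big((1-1/d+o(1))(d!\,n)^{1/d}\big)$ trials on average.

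### 4.4. Polynomial time in all dimensions

Let $\sigma_m$ be the sum of the volumes of the orthants of $\mathbf X_1,\dots,\mathbf X_m$. It is easy to update, and $V_m\ge1-\sigma_m$.

**Algorithm 2.** Start from the empty design. While $m<n$ and $\sigma_m\le1/2$, draw $\mathbf X_{m+1}$ by rejection from the cube. If points are still missing, obtain them with Algorithm 1.

**Theorem 4.** *There are absolute constants $C$ and $c$ with the following property. For all $d\ge2$, all $n\ge1$ and every $g$ satisfying Assumption 1, Algorithm 2 returns $\mathbf X_1,\dots,\mathbf X_n$ with exactly the law of the sequential uniform design. It calls $g$ at these points only, and its expected cost is at most*
$$\min\big(C^dn^5,\ C\,d\,n^{c}\big).$$
*If $n\le(3/2)^d$, the expected cost is at most $C\,d\,n^2$.*

Taking $g$ constant shows that the first $n$ Pareto records of a uniform sample in $[0,1]^d$ can be generated exactly in expected time polynomial in $n$ and $d$.

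## 5. Application: computing the bounds

In [6, Appendix A], the bounds in dimension $d>2$ are computed either exactly, at exponential cost, or by Monte Carlo sampling of the cube, whose relative accuracy deteriorates when the event is rare. The lower bound $p^-$ is the volume of a union of boxes, and its relative approximation in polynomial time is known [18, 7]. The conservative bound $p^+$ and the width $V$ are volumes of complements, to which the hardness result of [7] applies. Both are obtained by combining the sampler with the exponential clock of Huber [16].

**Corollary 1.** *Let $\varepsilon,\delta\in(0,1)$. Under Assumption 1, each of $p_n^-$, $p_n^+$ and $V_n$ can be estimated with relative error at most $\varepsilon$, with probability at least $1-\delta$, and without calling $g$. The expected cost is at most $\varepsilon^{-2}\log(2/\delta)$ times*

**(1)** $C^dn^2\big(1+d^{-1}\log(n/V_n)\big)^{2d+2}$ *for any given design of $n\ge1$ points with $V_n>0$;*

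**(2)** $C\,d\,n^c$ *for the sequential uniform design, the expectation being also taken over the design.*

## 6. Discussion

The sequential uniform design can be simulated in polynomial time, and its bounds approximated in polynomial time, however small $p$ is and however irregular the limit state surface may be. Independent inputs with other continuous marginals reduce to this setting by the quantile transform. An importance density on $\mathbb U_n$, proportional to a computable function with values in $[1,A]$, can be sampled by a further rejection step, using at most $A$ uniform draws on average.

These results concern the work done between two calls to $g$. They do not reduce the number of calls needed for narrow bounds. The estimates of Corollary 1 are random, so they enclose the deterministic bounds only with probability $1-\delta$. The constants are large, in particular $C$ and $c$ in Theorem 4, and no numerical experiment is reported. We do not know whether the exponent $2$ of $n$ in Theorem 1 can be lowered uniformly in $d$.

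## 7. Proofs

*Proof of Lemma 1.* Write $l_i=l_i(\mathbf x)$ and $u_i=u_i(\mathbf x)$. By Definition 1,
$$l_i=\max\big(\{0\}\cup\{a_i:\mathbf a\in\Xi^-,\ a_h\ge x_h\text{ for all }h\ne i\}\big),$$
$$u_i=\min\big(\{1\}\cup\{b_i:\mathbf b\in\Xi^+,\ b_h\le x_h\text{ for all }h\ne i\}\big).$$
If $l_i>0$, let $\mathbf a^i\in\Xi^-$ attain the maximum, and otherwise let $\mathbf a^i=\mathbf 1-\mathbf e_i$. If $u_i<1$, let $\mathbf b^i\in\Xi^+$ attain the minimum, and otherwise let $\mathbf b^i=\mathbf e_i$. In all cases $a^i_i=l_i$, $b^i_i=u_i$, and $b^i_h\le x_h\le a^i_h$ for $h\ne i$.

We claim that, for all $i$ and $j$,
$$a^i_j\in[l_j,u_j]\qquad\text{or}\qquad b^j_i\in[l_i,u_i].\tag{3}$$
This is clear when $i=j$. Suppose that it fails for some $i\ne j$. Since $a^i_j\ge x_j$ and $b^j_i\le x_i$, we must have $a^i_j>u_j$ and $b^j_i<l_i$. Then $u_j<1$ and $l_i>0$, so $\mathbf b^j\in\Xi^+$ and $\mathbf a^i\in\Xi^-$. Moreover $b^j_i<a^i_i$, $b^j_j<a^i_j$, and $b^j_h\le x_h\le a^i_h$ for every other $h$. Thus $\mathbf b^j\preceq\mathbf a^i$, which contradicts (1).

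Let the weights $w_i$ have sum $W>0$, the case $W=0$ being trivial. Let $w(\mathbf z)$ be the sum of the $w_i$ such that $z_i\in[l_i,u_i]$. Summing (3) over all pairs with weights $w_iw_j$ gives
$$\sum_iw_i\,w(\mathbf a^i)+\sum_jw_j\,w(\mathbf b^j)\ge W^2.$$
The left side is at most $2W\max_{\mathbf z\in Z}w(\mathbf z)$, and the lemma follows. □

*Proof of Lemma 2.* Let the list have $m\ge1$ boxes. For a box $Q$ of the list, let $m_i(Q)$ be the number of boxes of the list with the same first $i$ sides as $Q$. Thus $m_0(Q)=m$ and $m_d(Q)=1$. Put $\pi_i(Q)=m_i(Q)/m_{i-1}(Q)\in(0,1]$, so that $\prod_i\pi_i(Q)=1/m$.

For $\mathbf z\in Z$ and $S\subset\{1,\dots,d\}$, say that $Q$ *matches* $(\mathbf z,S)$ if $z_i\in Q_i$ for all $i\in S$. Keep $Q$ if it matches some pair $(\mathbf z,S)$ such that
$$\prod_{i\in S}\pi_i(Q)^2\le 1/m.\tag{4}$$
Definition 3, with $w_i=-\log\pi_i(Q)$, shows that every anchored box is kept.

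For a fixed pair $(\mathbf z,S)$ we have
$$\sum_{Q\text{ matching }(\mathbf z,S)}\ \prod_{i\notin S}\pi_i(Q)\le1.\tag{5}$$
To see this, sum over the sides from the last to the first, noting that $\pi_i(Q)$ depends only on the first $i$ sides. Let the first $i-1$ sides be given. If $i\in S$, at most one $i$-th side contains $z_i$. If $i\notin S$, the values of $\pi_i$ over the possible $i$-th sides add up to $1$.

A matching box which satisfies (4) contributes at least $m^{-1/2}$ to (5). Each pair therefore accounts for at most $\sqrt m$ kept boxes. In total at most $2^dN\sqrt{2M}=M$ boxes are kept.

The numbers $m_i(Q)$ are obtained by a lexicographic sort. The box of the given shape containing a point of $Z$ is found by at most $k$ halvings. For each $S$, sort the projections on $S$ of these at most $N$ boxes, and look up the projection of each $Q$ by binary search. This gives the stated cost. □

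*Proof of Theorem 1.* **(1).** A box containing an anchored box is anchored. By induction and Lemma 2, the list $\mathcal L_{\mathbf j}$ therefore contains all anchored dyadic boxes of shape $\mathbf j$, and $|\mathcal L_{\mathbf j}|\le M$. This bounds the size of $\mathcal C_k$.

Almost surely, no coordinate of a point of $Z$ is an endpoint of a dyadic interval. Assume this, and let $\mathbf x\in U$. Since $U$ is open, some dyadic box contains $\mathbf x$ and has its centre in $U$. Among such boxes choose one of smallest level. Call it $Q$, and call its centre $\mathbf y$.

Suppose that an endpoint $t$ of $Q_i$ lies in $(l_i(\mathbf y),u_i(\mathbf y))$. Then $t\in(0,1)$, so $t$ is not an endpoint of the root. It is thus the midpoint of a dyadic interval $Q_i'$ which strictly contains $Q_i$. Replacing $Q_i$ by $Q_i'$ gives a box of smaller level which contains $\mathbf x$. Its centre is $\mathbf y$ with $y_i$ replaced by $t$, and this point lies in $U$. This contradicts the choice of $Q$.

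The numbers $l_i(\mathbf y)$ and $u_i(\mathbf y)$ are coordinates of points of $Z$, so they are not endpoints of $Q_i$ either. Since $y_i\in Q_i$, it follows that $[l_i(\mathbf y),u_i(\mathbf y)]\subset Q_i$ for every $i$. By Lemma 1, $Q$ is anchored. If its level is less than $k$, it belongs to $\mathcal C_k$. Otherwise it is contained in a dyadic box of level $k$, which is anchored and hence belongs to $\mathcal C_k$. In both cases $\mathbf x$ is covered.

**(2).** There are $2^{|\mathbf j|}$ dyadic boxes of shape $\mathbf j$. The centre of each is $\mathbf s$ plus a fixed vector, so it lies in $U$ with probability at most $V$. Each box has volume $2^{d-|\mathbf j|}$. A shape of level less than $k$ thus contributes at most $2^dV$ to $\mathbb E[T_k]$. A shape of level $k$ contributes at most $M2^{d-k}$.

**(3).** We use the bounds
$$\binom{h+d}{d}\le\big(e(1+h/d)\big)^d,\qquad M\le C^dn^2,\qquad k+\log M\le Cd\lambda_k.\tag{6}$$
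There are $B_k\le(e\lambda_k)^d$ shapes. For each of them, Lemma 2 costs at most $C^dn^2\lambda_k$. We must also decide which of at most $M$ centres lie in $U$. By Appendix A, with $h=\lceil\log_2(M+n)\rceil$, this costs at most $CM(d+h)\binom{h+d}{d}\le C^dn^2\lambda_k^{d+1}$. This proves (3).

For the last assertion take $k=\lceil\log_2(M/V)\rceil\le CdL$, and choose a shift for which $\mathcal C_k$ covers $U$ and $T_k\le\mathbb E[T_k]$. □

*Proof of Theorem 2.* The non-dominated sets decrease, so $\mathcal C_k$ covers the current set $\mathbb U_m$ throughout round $k$. The point proposed in a trial has density $\#\{Q\in\mathcal C_k:\mathbf x\in Q\}/T_k$. Given the past, the trial therefore returns a point with sub-probability density $\mathbb 1_{\mathbb U_m}/T_k$. In other words, it succeeds with probability $V_m/T_k$, and the point is then uniform on $\mathbb U_m$.

Consequently, the shifts, the outcomes of the trials and the accepted points have the same joint law as in the following experiment. First generate a uniform continuation $(\mathbf X_m)$. Then run the rounds with independent shifts, decide each trial by a coin of bias $V_m/T_k$, and reveal $\mathbf X_{m+1}$ upon success. We work in this experiment, conditionally on $(\mathbf X_m)$. Exactness will follow once it is shown to stop.

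Let $M$ be the constant of Section 3 for $n$ points, and put $K=\lceil\log_2(M/V_{n-1})\rceil$. Note that $K\ge2d$. Call a round *productive* if it completes the design, or if it ends with a non-dominated volume less than half of that at its start.

Consider a round $k\ge K$ which starts with $m<n$ points. Since $M2^{-k}\le V_{n-1}\le V_m$, Theorem 1 and Markov's inequality give $T_k\le8\cdot2^dB_kV_m$ with probability at least $7/8$. On this event, every trial made while the volume is at least $V_m/2$ succeeds with probability at least $(16\cdot2^dB_k)^{-1}$. The expected number of trials needed to complete the design, or to bring the volume below $V_m/2$, is then at most $16\cdot2^dB_kn$. By Markov's inequality again, the round is productive with conditional probability at least $3/4$.

If a round $k>K$ is reached, the design is still incomplete. At most $\log_2(1/V_{n-1})\le K$ of the rounds $K,\dots,k-1$ were therefore productive. Let $Y$ be binomial with parameters $k-K$ and $3/4$. Then
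$$\mathbb P(\text{round }k\text{ is reached})\le\mathbb P(Y\le K)\le3^K\,\mathbb E[3^{-Y}]=3^K2^{K-k}\le2^{3K-k}.$$
In particular the algorithm stops almost surely.

In a trial, the box is chosen by binary search on cumulated volumes, and membership in $\mathbb U_m$ is tested at cost $Cnd$. The boxes containing $\mathbf x$ are counted by one binary search per shape, at cost $CB_k(k+d\log M)$. By (6) and Theorem 1, the whole of round $k$ thus costs at most $C^dn^2\lambda_k^{2d+1}$.

Since $\lambda_{3K}\ge7$, we have for $t\ge0$
$$\lambda_{3K+t}^{2d+1}\le\lambda_{3K}^{2d+1}\Big(1+\frac t{7d}\Big)^{2d+1}\le\lambda_{3K}^{2d+1}e^{3t/7}.$$
As $e^{3/7}<2$, the conditional expected cost is at most $C^dn^2\lambda_{3K}^{2d+1}(3K+C)$. Finally $K\le Cd\big(1+d^{-1}\log(n/V_{n-1})\big)$, and averaging over $(\mathbf X_m)$ gives (2). □

*Proof of Proposition 1.* Number the vertices from $0$ to $m-1$. Put $H=r(m-1)$ and $\rho=1/(8(H+2)^d)$. The *order* of $t\in(0,1)$ is the integer $v\ge0$ such that $\rho^{v+1}\le t<\rho^v$. Group the coordinates into $r$ pairs, and let $(v_\alpha,v'_\alpha)$ be the orders of the $\alpha$-th pair. A system of upper bounds on some of the orders describes the orthant of one safe point, whose coordinates are powers of $\rho$ or zero. The design consists of the following orthants:

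- for each $\alpha$ and each $0\le v\le m-2$, the orthant $\{v_\alpha\le v,\ v'_\alpha\le m-2-v\}$;
- for each $\alpha<\beta$ and each ordered pair $(v,w)$ of equal or non-adjacent vertices, the orthant $\{v_\alpha\le v,\ v'_\alpha\le m-1-v,\ v_\beta\le w,\ v'_\beta\le m-1-w\}$.

There are at most $r^2m^2$ of them. The set $U$ contains all points with $v_\alpha\ge m$ for every $\alpha$. Hence $V\ge\rho^{rm}$, which gives the bound on $\log(1/V)$.

A point avoids the first family exactly when $v_\alpha+v'_\alpha\ge m-1$ for all $\alpha$. The sum of the $d$ orders is thus at least $H$ on $U$. A point whose orders have sum $H$ lies in $U$ exactly when all these inequalities are equalities and $v_1,\dots,v_r$ form a clique. If a clique exists, such points fill a volume of at least $(1-\rho)^d\rho^H\ge\rho^H/2$.

If the sum of the orders exceeds $H$, the vector of orders dominates a vector of nonnegative integers with sum $H+1$. Such points fill a volume of at most $(H+2)^d\rho^{H+1}=\rho^H/8$. The probability of reading a clique is therefore at least $(1/2)/(1/2+1/8)=4/5$. □

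*Proof of Theorem 3.* The reflection $\mathbf x\mapsto\mathbf 1-\mathbf x$ exchanges the roles of failure and safety, and the proof uses only the fact that $\mathbb U^-$ is closed downwards for $\preceq$. We may therefore assume that $(1/2,\dots,1/2)\in\mathbb U^-$. Put $J=\lceil645\,r\,n^{1/d}\rceil$. We build $J^d$ caps of $\mathbb U^-$, all of which must be visited before $V_n$ becomes small. We then show that each step visits few new caps.

*Step 1: the caps.* For $\mathbf j\in\{0,\dots,J-1\}^d$, let $\boldsymbol\xi^{\mathbf j}$ minimize $\sum_i2^{j_i}/x_i$ over the points of the closure of $\mathbb U^-$ which have positive coordinates. The minimum exists by compactness of the sublevel sets, and it is at most $d2^J$. For $\mathbf x\in(0,1]^d$ put
$$t_i^{\mathbf j}(\mathbf x)=1+2^{j_i}\Big(\frac1{\xi_i^{\mathbf j}}-\frac1{x_i}\Big),$$
which is an increasing function of $x_i$. Define
$$R_{\mathbf j}=\{\mathbf x:\ 0<t_i^{\mathbf j}(\mathbf x)<1\text{ for all }i\},\qquad D_{\mathbf j}=\{\mathbf x\in\mathbb U^-:\ t_i^{\mathbf j}(\mathbf x)>0\text{ for all }i\},$$
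and $\omega_{\mathbf j}=\prod_i2^{-j_i}(\xi_i^{\mathbf j})^2$.

The points of $R_{\mathbf j}$ are strictly below $\boldsymbol\xi^{\mathbf j}$ in every coordinate, so they belong to $\mathbb U^-$. Hence $R_{\mathbf j}\subset D_{\mathbf j}$, and $R_{\mathbf j}$ meets no safe orthant. A failure point which dominates a point of $R_{\mathbf j}$ belongs to $D_{\mathbf j}$. Therefore
$$\text{if none of }\mathbf X_1,\dots,\mathbf X_m\text{ lies in }D_{\mathbf j},\text{ then }R_{\mathbf j}\subset\mathbb U_m.\tag{7}$$
The $i$-th side of $R_{\mathbf j}$ has length $2^{-j_i}(\xi_i^{\mathbf j})^2/(1+2^{-j_i}\xi_i^{\mathbf j})$. The arithmetic-geometric mean inequality gives $\prod_i(2^{j_i}/\xi_i^{\mathbf j})\le2^{Jd}$. It follows that
$$\mu(R_{\mathbf j})\ge2^{-d}\omega_{\mathbf j}\ge2^{-(2J+1)d}.\tag{8}$$

By minimality of $\boldsymbol\xi^{\mathbf j}$, we have $\sum_it_i^{\mathbf j}\le d$ on $D_{\mathbf j}$. Hence
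$$\mathbb 1_{D_{\mathbf j}}\le e^d\prod_ie^{-t_i^{\mathbf j}}\,\mathbb 1_{\{t_i^{\mathbf j}>0\}}.\tag{9}$$
When $t_i^{\mathbf j}>0$ we also have $1/\xi_i^{\mathbf j}\le1/x_i+t_i^{\mathbf j}\le(1+t_i^{\mathbf j})/x_i$, that is,
$$x_i\le(1+t_i^{\mathbf j})\,\xi_i^{\mathbf j}.\tag{10}$$

*Step 2: overlaps.* Let $\mathcal J$ be any set of indices, $F=\sum_{\mathbf j\in\mathcal J}\mathbb 1_{D_{\mathbf j}}$ and $\Omega=\sum_{\mathbf j\in\mathcal J}\omega_{\mathbf j}$. We claim that, for every integer $q\ge2$,
$$\int F^q\,d\mu\le\kappa_q^d\,\Omega,\qquad\text{where }\kappa_q=2(2eq)^q.\tag{11}$$

Take indices $\mathbf j^1,\dots,\mathbf j^q$ and fix a coordinate $i$. Write $j^\nu$, $\xi^\nu$ and $t^\nu$ for the $i$-th components attached to $\mathbf j^\nu$. Let $j^*=\max_\nu j^\nu$ be attained at $\nu^*$. Then $dx_i=2^{-j^*}x_i^2\,dt^{\nu^*}$. Where all the $t^\nu$ are positive, (10) gives $x_i^2\le\prod_\nu\big((1+t^\nu)\xi^\nu\big)^{2/q}$. For $t>0$ we have $(1+t)^{2/q}e^{-t}\le(1+t)e^{-t}\le1$, and $\int_0^\infty(1+t)e^{-t}dt=2$. Thus
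$$\int_0^1\prod_\nu e^{-t^\nu}\mathbb 1_{\{t^\nu>0\}}\,dx_i\le2\cdot2^{-j^*}\prod_\nu(\xi^\nu)^{2/q}=2\prod_\nu\big(2^{-j^\nu}(\xi^\nu)^2\big)^{1/q}\,2^{-\Delta_i^\nu/q},$$
where $\Delta_i^\nu=j^*-j^\nu\in\mathbb N$. Multiplying over $i$ and using (9),
$$\mu\Big(\bigcap_\nu D_{\mathbf j^\nu}\Big)\le(2e^q)^d\prod_\nu\omega_{\mathbf j^\nu}^{1/q}\prod_{i,\nu}2^{-\Delta_i^\nu/q}.$$

Sum this inequality over $\mathcal J^q$. The geometric mean of the $\omega_{\mathbf j^\nu}$ is at most their arithmetic mean, which by symmetry may be replaced by $\omega_{\mathbf j^1}$ in the sum. Given $\mathbf j^1$, the array $(\Delta_i^\nu)$ determines the other indices. Finally $\sum_{\Delta\ge0}2^{-\Delta/q}=(1-2^{-1/q})^{-1}\le2q$. The sum is therefore at most $(2e^q)^d(2q)^{qd}\,\Omega$, which is (11).

*Step 3: visits.* Let $N_m$ be the number of indices $\mathbf j$ such that $\mathbf X_m$ is the first design point in $D_{\mathbf j}$. Condition on $\mathbf X_1,\dots,\mathbf X_{m-1}$, and let $\mathcal J$ index the caps not yet visited, so that $N_m=F(\mathbf X_m)$. If $\mathcal J$ is empty, then $N_m=0$. Otherwise, by (7), the function $\sum_{\mathbf j\in\mathcal J}\mathbb 1_{R_{\mathbf j}}$ vanishes outside $\mathbb U_{m-1}$, and it is at most $F$. The Cauchy–Schwarz inequality, (8) and (11) give
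$$(2^{-d}\Omega)^2\le V_{m-1}\,\kappa_2^d\,\Omega.$$
Using (11) again, with $q=r$,
$$\mathbb E[N_m^r\mid\mathbf X_1,\dots,\mathbf X_{m-1}]\le\frac{\kappa_r^d\,\Omega}{V_{m-1}}\le(4\kappa_2\kappa_r)^d=\big((16e)^2(2er)^r\big)^d\le(237\,r)^{rd}.$$
By the inequalities of Minkowski and Markov,
$$\mathbb P\big(N_1+\dots+N_n=J^d\big)\le\Big(\frac{n\,(237\,r)^d}{J^d}\Big)^r\le e^{-rd}.$$
Outside this event some cap has not been visited. Then (7) and (8) give $V_n\ge2^{-(2J+1)d}\ge\exp(-900\,r\,d\,n^{1/d})$. □

*Proof of Theorem 4.* Rejection from the cube is exact, and so is Algorithm 1 by Theorem 2. Neither calls $g$ at a rejected point. In the first phase $V_m\ge1/2$, so this phase has expected cost at most $Cdn^2$.

Put $L_n=1+d^{-1}\log(n/V_n)$. The second phase takes place only if $\sigma_n>1/2$. Apply Theorem 2 conditionally on the design at the start of this phase, and use $V_{n-1}\ge V_n$. The expected cost of the second phase is at most
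$$E=C^dn^2\,\mathbb E\big[L_n^{2d+2}\,\mathbb 1_{\{\sigma_n>1/2\}}\big].\tag{12}$$

Let $W=\log(1/V_n)/(900\,d\,n^{1/d})$. Since $d^{-1}\log n\le n^{1/d}$, we have $L_n\le900\,n^{1/d}(1+W)$. By Theorem 3,
$$\mathbb E[(1+W)^{6d}]\le3^{6d}+\sum_{r\ge2}\big((r+2)^6e^{-r}\big)^d\le C^d.$$
As $4d+4\le6d$, this gives $\mathbb E[L_n^{4d+4}]\le C^dn^6$. By the Cauchy–Schwarz inequality, there is an absolute constant $C_0\ge1$ such that
$$E\le C_0^d\,n^5\ \mathbb P(\sigma_n>1/2)^{1/2}.\tag{13}$$
This proves the bound $C^dn^5$. If $n>(3/2)^d$, then $C_0^d\le n^{\log C_0/\log(3/2)}$, and so $E\le n^c$.

It remains to show that $E\le C$ when $n\le(3/2)^d$. The orthant of a point $\mathbf x$ has volume at most $\phi(\mathbf x)=\max\big(\prod_ix_i,\prod_i(1-x_i)\big)$, and $\int\phi^q\,d\mu\le2(q+1)^{-d}$. While $\sigma_m\le1/2$, the conditional density of $\mathbf X_{m+1}$ is at most $2$. For $\theta>0$, the conditional expectation of $e^{\theta(\sigma_{m+1}-\sigma_m)}$ is then at most $1+\eta$, where
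$$\eta=4\sum_{q\ge1}\frac{\theta^q}{q!\,(q+1)^d}.$$
Stop the sequence $(\sigma_m)$ when it first exceeds $1/2$. Markov's inequality gives
$$\mathbb P(\sigma_n>1/2)\le e^{-\theta/2}(1+\eta)^n\le e^{-\theta/2+n\eta}.$$

Take $\theta=Ad$ with $A=4\log(8C_0)$, and put $q_0=\lceil2e^A\rceil$. Splitting the series at $q_0$,
$$\eta\le4\big(2^{-d}q_0(Ad)^{q_0}+e^{Ad}q_0^{-d}\big)\le4\cdot2^{-d}\big(q_0(Ad)^{q_0}+1\big).$$
Since $n\le(3/2)^d$, the product $n\eta$ is at most $(3/4)^d$ times a fixed polynomial in $d$. It is therefore bounded by an absolute constant. Hence $\mathbb P(\sigma_n>1/2)^{1/2}\le C(8C_0)^{-d}$. As $n^5\le8^d$, inequality (13) gives $E\le C$. □

*Proof of Corollary 1.* Consider first $V=V_n$. Run Algorithm 1, with a target of $n+1$ points, until its first success, and do not evaluate $g$ there. To each trial made with a cover of total volume $T$, attach a duration $\mathcal E/T$, where $\mathcal E$ is an independent standard exponential variable. Let $\tau$ be the total duration. For $s>0$,
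$$\frac T{T+s}\left(\frac VT+\Big(1-\frac VT\Big)\frac V{V+s}\right)=\frac V{V+s}.$$
Consider the process equal to $e^{-s\cdot(\text{elapsed duration})}\,V/(V+s)$ before the success, and to $e^{-s\tau}$ from the success onwards. The identity shows that it is a bounded martingale. Hence $\mathbb E[e^{-s\tau}]=V/(V+s)$, and $\tau$ is exponential with rate $V$.

Take $\nu$ independent copies $\tau_1,\dots,\tau_\nu$. Then $V\sum_i\tau_i$ has the Gamma$(\nu,1)$ law. By the Chernoff bound, $\nu/\sum_i\tau_i$ has the required accuracy when $\nu=\lceil C\varepsilon^{-2}\log(2/\delta)\rceil$. The expected cost of each copy is bounded by Theorem 2.

The number $p_n^+\ge V_n$ is the non-dominated volume of the design reduced to its safe points, so the same argument applies to it. For $p_n^-$, make trials for the union of the failure orthants, with these orthants as the cover. Their total volume is at most $np_n^-$, and it vanishes only if $p_n^-=0$. A copy then has expected cost at most $Cdn^2$. This proves **(1)**.

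For **(2)**, if $\sigma_n\le1/2$, estimate $V_n$ and $p_n^+$ with the cube as the cover, at expected cost $Cdn$ per copy. Otherwise use **(1)**. The contribution of this second case to the expected cost of a copy has the form (12), which was shown to be at most $Cn^c$. □

## Appendix A. Testing many points for dominance

The following procedure is classical [3, 20]. It is recalled because its dependence on $d$ matters here. We are given $m\le2^h$ points of $\mathbb R^d$, some of which are queries and the others sites. We must mark every query $\mathbf x$ such that $\mathbf x\preceq\mathbf a$ for some site $\mathbf a$.

If $m\le1$, there is nothing to do. If no coordinate remains, mark all the queries provided that there is a site. Otherwise sort the points by their last coordinate, placing queries before sites in case of ties. Split them into two halves of size at most $2^{h-1}$, and treat each half recursively. A site of the lower half cannot dominate a query of the upper half. For the queries of the lower half and the sites of the upper half, the inequality in the last coordinate already holds, so one recursive call on the remaining coordinates suffices.

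Let $\psi(h,d)$ be the largest number of calls in which one point can take part. Then $\psi(0,d)=\psi(h,0)=1$ and
$$\psi(h,d)\le1+\psi(h-1,d)+\psi(h,d-1).$$
By induction $\psi(h,d)\le2\binom{h+d}{d}-1$. Each call costs at most $C(d+h)$ per point involved, so the total cost is at most $Cm(d+h)\binom{h+d}{d}$. The safe orthants are handled in the same way after a change of sign.
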